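# The Price of Ordering Guesswork Subject to a Total Entropy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user with a total entropy budget draws a secret string either from a memoryless source on $k$ letters or from a less uniform tilt of it. Rezaee *et al.* stated that, under a skewentropy condition, the tilt always has larger guesswork moments, while the original source always resists a budget-limited adversary better. We show that both statements fail on large alphabets, and we determine the least factor by which the entropy budget must be enlarged to make each ordering hold. All comparisons are between exponents, with the budget tending to infinity first and $k$ second.

For the moment of fixed order $\rho>0$, the factor is asymptotic to $C(\rho)k^{\gamma(\rho)}$, with explicit $C$ and $\gamma$. The formula for $\gamma$ changes at $\rho=(\sqrt5-1)/2$, and the factor for all positive moments together has order $k^{1/4}$. For the probability of success, the factor is asymptotic to $(0.373\ldots)\log k$. Imposing the skewentropy condition lowers $k^{1/4}$ only to $(k/\log k)^{1/4}$ and leaves the constant $0.373\ldots$ unchanged. Over all three-state Markov sources, no finite factor suffices for either metric.

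## I. Introduction

An adversary who knows the law $\theta$ of the i.i.d. characters of a secret string $X^n$ queries candidates in order of decreasing probability. The number of queries $G$ is the guesswork. Massey [1] observed that Shannon entropy does not bound its mean from above. Arıkan [2] proved that, for $\rho>0$,
$$\lim_{n\to\infty}\frac1n\log\mathbb E[G^\rho]=\rho H_{1/(1+\rho)}(\theta),\tag{1}$$
where $H_\beta(\theta)=\frac1{1-\beta}\log\sum_i\theta_i^\beta$ is the Rényi entropy. Logarithms are natural, $H=H_1$ is the Shannon entropy, and $H_\infty=-\log\max_i\theta_i$.

Christiansen and Duffy [3] established a large deviations principle for $n^{-1}\log G$. For $g>0$ it gives
$$\lim_{n\to\infty}\frac1n\log\frac1{\mathbb P[G\le e^{gn}]}=\max_{1\le\beta\le\infty}\Big(1-\frac1\beta\Big)\big(H_\beta(\theta)-g\big).\tag{2}$$
With entropy rates in place of entropies, both formulas hold for Markov sources with positive transition matrices [3]–[5]. Beirami *et al.* [6] described the rate function through tilted sources, and Girish *et al.* [7] recently extended that description to guessing with side information.

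Guesswork under an entropy constraint was studied in [8]. Rezaee *et al.* [9] compared two members of one tilted family at equal *total* entropy. Their Theorems 1 and 3 state that the two metrics above order such a pair in opposite ways whenever the more uniform member satisfies the skewentropy condition (SEC). Their proofs replace an inequality over all tilts and orders by the sign of a derivative at one point, and that step is not an equivalence. Their comparisons with the uniform source are unaffected.

In this paper, we find by how much the two orderings can fail on large alphabets, with and without the SEC, through matching upper bounds and constructions.

The closest tools are the sharp relations among entropies of a single distribution, due to Feder and Merhav [10], Harremoës [11], and Sakai and Iwata [12]. As in those works, our extremal sources have few distinct probabilities. The growth of ratios of products of power sums with the number of variables was studied by Reznick [13], and Lemma 2 below is an inequality of that kind. We know of no earlier estimate of the factors considered here.

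## II. Problem Setup

Let $k\ge3$, and let $\Theta_k$ be the set of nonuniform probability vectors on $k$ letters with positive entries.

**Definition 1** (tilt [6]). The tilt of $\theta$ of order $\alpha>0$ is the probability vector $\tau(\theta,\alpha)$ proportional to $(\theta_i^\alpha)_i$. The low-entropy tilts of $\theta$ form the set $\underline\Gamma^+_\theta=\{\tau(\theta,\alpha):\alpha>1\}$.

**Definition 2** (exponents per unit of entropy). For $\xi>0$, put
$$R_\beta(\theta)=\frac{H_\beta(\theta)}{H(\theta)},\qquad E_\theta(\xi)=\max_{1\le\beta\le\infty}\Big(1-\frac1\beta\Big)\big(R_\beta(\theta)-\xi\big).$$

A total entropy budget $B$ allows a string of length $\lfloor B/H(\theta)\rfloor$. By (1) and (2), as $B\to\infty$,
$$\mathbb E[G^\rho]=e^{\rho R_{1/(1+\rho)}(\theta)B+o(B)},\qquad \mathbb P[G\le e^{\xi B}]=e^{-E_\theta(\xi)B+o(B)}.$$

**Definition 3** (SEC [9]). Let $V(\theta)$ and $S(\theta)$ be the second and third central moments of $\log(1/\theta_X)$, where $X$ has law $\theta$. The source satisfies the SEC if
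$$V(\theta)^2+2H(\theta)V(\theta)-H(\theta)S(\theta)>0.$$

We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ eventually lies between two positive constants.

## III. The Price for Positive Moments

**Definition 4** (moment price). For $\rho>0$ and $\beta=1/(1+\rho)$, let
$$M_k(\rho)=\sup_{\theta\in\Theta_k}\ \sup_{\theta'\in\underline\Gamma^+_\theta}\frac{R_\beta(\theta)}{R_\beta(\theta')},\qquad M_k=\sup_{\rho>0}M_k(\rho).$$

Thus $M_k(\rho)$ is the least $c$ such that $\theta'$ with budget $cB$ always has a $\rho$-th moment exponent at least that of $\theta$ with budget $B$.

Let $\varphi=(\sqrt5-1)/2$, and define four functions of $\rho$ by Table I.

| | $\gamma$ | $\alpha_*$ | $\lambda$ | $\mu$ |
|---|---|---|---|---|
| $\rho<\varphi$ | $\rho(1-\rho)$ | $1+\rho$ | $\rho^2$ | $1-\rho-\rho^2$ |
| $\rho\ge\varphi$ | $(\sqrt{1+\rho}-\sqrt\rho)^2$ | $\sqrt{1+1/\rho}$ | $1/(1+\alpha_*)$ | $0$ |

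*Table I. The exponent, the worst tilt, and two weights. The formulas agree at $\rho=\varphi$.*

With $K(s)=s^s(1-s)^{1-s}$, $K(0)=1$, and $\omega(s)=\max_{x>0}x^{s-1}\log(1+x)$, set
$$C(\rho)=\alpha_*K(\lambda)K(\mu)\Big(\frac{\rho}{1+\rho}\Big)^{\mu}\omega(\lambda).$$

**Theorem 1.** For each fixed $\rho>0$, as $k\to\infty$,
$$M_k(\rho)\sim C(\rho)\,k^{\gamma(\rho)}.$$
Moreover, $M_k\sim C(1/2)\,k^{1/4}$, where $C(1/2)\approx0.257$.

All proofs are in the appendix. For average guesswork, $\gamma(1)=3-2\sqrt2\approx0.172$. So, at equal total entropy, the average guesswork of the more uniform source can be that of its tilt raised to a power of order $k^{3-2\sqrt2}$.

The extremal source has one dominant letter, one rare letter, and $k-2$ much rarer letters. The last group keeps $H_\beta$ bounded away from zero at little cost in Shannon entropy. Tilting removes this advantage, while the single rare letter limits how far the Shannon entropy falls.

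## IV. The Price for the Probability of Success

Now let the adversary have $e^{\xi B}$ queries. If the source $\theta$ is given the entropy budget $cB$, his chance of success decays with exponent $cE_\theta(\xi/c)$ in $B$.

**Definition 5** (success price). Let $N(\theta,\theta')$ be the least $c>0$ such that $cE_\theta(\xi/c)\ge E_{\theta'}(\xi)$ for all $\xi>0$. Let $N_k$ be its supremum over $\theta\in\Theta_k$ and $\theta'\in\underline\Gamma_\theta^+$.

**Theorem 2.** As $k\to\infty$, we have $N_k\sim c_*\log k$, where $c_*=0.373\ldots$ is the solution in $(0,1)$ of
$$1/c_*+\log c_*=1+\log2.\tag{3}$$

The more uniform source can therefore be the weaker one in this metric too. The worst loss is logarithmic in $k$, whereas for moments it is polynomial.

## V. The Effect of the SEC

A superscript SEC restricts a supremum to sources $\theta$ that satisfy the SEC. Theorems 1 and 3 of [9] would make all the restricted prices equal to $1$. Their actual growth is as follows.

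**Theorem 3.** As $k\to\infty$:

(a) For fixed $\rho\ge\varphi$, $\;M_k^{\rm SEC}(\rho)\sim C(\rho)k^{\gamma(\rho)}$.

(b) For fixed $\rho<\varphi$, $\;M_k^{\rm SEC}(\rho)\asymp k^{\gamma(\rho)}/(\log k)^{\min\{\mu,1-\mu\}}$, with constants depending on $\rho$.

(c) $M_k^{\rm SEC}\asymp(k/\log k)^{1/4}$.

(d) $N_k^{\rm SEC}\sim c_*\log k$.

Parts (a) and (c) remain true if the SEC is also required of every member of $\underline\Gamma^+_\theta$.

For each fixed moment, the SEC thus saves a factor of order at most $\sqrt{\log k}$. For average guesswork and for the probability of success, it does not change the leading constant.

## VI. Sources with Memory

A positive matrix $A$ with Perron root $\Lambda$ and right Perron vector $r$ defines a stationary Markov source with transition probabilities $A_{ij}r_j/(\Lambda r_i)$. Its tilt of order $\alpha$ is the source defined by $(A_{ij}^\alpha)$. Up to factors bounded in $n$, this raises each string probability to the power $\alpha$ and renormalizes. Definitions 2, 4 and 5 then apply with entropy rates.

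**Theorem 4.** Over all three-state Markov sources with positive transition matrices, the moment price is infinite for every $\rho>0$, and so is the success price.

## VII. Conclusion

We measured the extra entropy needed to order a tilted family of memoryless sources on a large alphabet. The factor has order $k^{1/4}$ for the positive moments and $\log k$ for the probability of success, and we found both leading constants. The SEC improves the first by a power of $\log k$ and leaves the second asymptotically unchanged. The exact prices for small alphabets are not determined here.

## Appendix: Proofs

Throughout, $L=\log k$ and $\theta'=\tau(\theta,\alpha)$ with $\alpha>1$. Divide $\theta$ by its largest entry and delete one entry equal to $1$. Call the remaining $k-1$ numbers $w_i=e^{-\ell_i}$, and let $w=e^{-a}$ be the largest of them. Put
$$W(t)=\sum_iw_i^t,\quad \overline W(t)=\min\{1,W(t)\},\quad \psi(t)=\log(1+W(t)),\quad h(t)=H(\tau(\theta,t)).$$
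Then
$$h(t)=\psi(t)-t\psi'(t),\qquad H_\beta(\tau(\theta,t))=\frac{\psi(t\beta)-\beta\psi(t)}{1-\beta}.\tag{4}$$

For the moment results, $\beta=1/(1+\rho)$ and $Q=R_\beta(\theta)/R_\beta(\theta')$. We also write
$$\kappa=1-\alpha(1-\beta),\qquad p=\min\{1,\alpha\beta\},\qquad q=\max\{1,\alpha\beta\},$$
$$x=W(\beta),\qquad v=x^\alpha k^{1-\alpha},\qquad v'=x^{1+\rho}k^{-\rho}.$$
When $a>0$, let $J=\{i:\ell_i\le a+\sqrt L\}$ and
$$j=\sum_{i\in J}\frac{w_i}{w}\ge1,\qquad D=\frac1a\sum_i\ell_iw_i,\qquad \chi=\frac{(1+\rho)L}{a},\qquad \Phi=\frac{\alpha jw^\alpha\log(1+x)}{(jw^{\alpha\beta}+v)D}.$$

**Proof of Theorem 1.** We use Lemmas 3 and 4, proved below. Set
$$(\lambda',\mu')=\begin{cases}(\rho^2,\ 1-\alpha\rho),&\rho<\varphi,\\ (\kappa/(\alpha\beta),\ 0),&\rho\ge\varphi.\end{cases}$$
In both cases $\alpha\beta\lambda'+\mu'=\kappa$. Comparing the powers of $j,w,x,k$ gives the identity
$$\Phi=\alpha j^{\lambda'+\mu'-1}\cdot\frac{(jw^{\alpha\beta})^{1-\lambda'}v^{\lambda'}}{jw^{\alpha\beta}+v}\cdot\frac{(jw)^{1-\mu'}(v')^{\mu'}}{D}\cdot\frac{\log(1+x)}{x^{\kappa/\beta}}\cdot k^{\gamma'},\tag{5}$$
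where $\gamma'=(\alpha-1)\lambda'+\rho\mu'$. This exponent equals $\gamma$ if $\rho<\varphi$, and $\gamma-\rho(\alpha-\alpha_*)^2/\alpha$ otherwise. At $\alpha=\alpha_*$ we have $\lambda'=\lambda$, $\mu'=\mu$ and $\kappa/\beta=1-\lambda$. Also $\lambda+\mu<1$.

*Upper bound.* Let $\rho$ be either constant or convergent to $1/2$, and call its limit $\rho_0$. It suffices to treat sequences with $Q\ge k^{\gamma(\rho)}/L$. Lemma 4 then gives
$$\alpha\to\alpha_*(\rho_0),\qquad Q\le(1+o(1))\Phi,\qquad D\ge(1-o(1))(jw+\chi v').$$
If $\rho_0<\varphi$, it also gives $\chi\to(1+\rho_0)/\rho_0$.

The weighted AM–GM inequality reads $y^{1-s}z^s\le K(s)(y+z)$, with equality when $z/(y+z)=s$. Hence the three fractions in (5) are at most $K(\lambda')$, $(1+o(1))K(\mu')\chi^{-\mu'}$ and $\omega(1-\kappa/\beta)$, respectively. Since $j\ge1$ and $\gamma'\le\gamma$, continuity yields
$$Q\le(C(\rho_0)+o(1))k^{\gamma(\rho)}.\tag{6}$$

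*Construction.* Fix $\rho$, and let $x_0$ attain $\omega(\lambda)$. For a parameter $y>0$, define $\theta$ and $\alpha$ by
$$\theta\propto(1,w,u,\dots,u),\qquad u=(x_0/k)^{1+\rho},\qquad w=yku,\qquad (yk)^{\alpha\beta}=k\,\frac{1-\lambda}{\lambda}.\tag{7}$$
If $\rho<\varphi$, allow any $y$ with $|\log y|=O(\log L)$. If $\rho\ge\varphi$, take $y=L^2k^{1/(\alpha_*\beta)-1}$, which is at least $L^2$.

In both cases $\alpha=\alpha_*+O(\log L/L)$, $a\asymp L$, $x\to x_0$, and eventually $j=1$. Moreover, $W(1)$ and $W(\alpha\beta)$ tend to $0$, and $ku^\alpha/w^\alpha=O(k^{-\rho})$. By (4),
$$H_\beta(\theta)\sim\frac{\log(1+x)}{1-\beta},\quad H_\beta(\theta')\sim\frac{w^{\alpha\beta}+v}{1-\beta},\quad H(\theta)\sim aD,\quad H(\theta')\sim\alpha aw^\alpha,$$
so $Q\sim\Phi$. From (7) we get $v/(w^{\alpha\beta}+v)\to\lambda$, $w\sim yv'$ and $D\sim w+\chi v'$. Finally, $y^{\mu'}\sim y^\mu$ and $k^{\gamma'}\sim k^\gamma$. Thus (5) becomes
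$$Q\sim\alpha_*K(\lambda)\,\omega(\lambda)\,\frac{y^{1-\mu}}{y+\chi}\,k^\gamma.\tag{8}$$
If $\rho\ge\varphi$, the fraction tends to $1$. If $\rho<\varphi$, then $\chi\to(1+\rho)/\rho$, and we choose $y=\frac{(1+\rho)(1-\mu)}{\rho\mu}$. In either case $Q\sim C(\rho)k^\gamma$.

*All moments.* The lower bound is $M_k\ge M_k(1/2)$. For the upper bound, let $\rho$ vary with $k$ and suppose $Q\ge k^{1/4}/L$. The second bound of Lemma 3 excludes $\rho\le1/5$ for large $k$. The first then gives $\gamma(\rho)\ge1/4-O(\log L/L)$. Since $\gamma(\rho)\le\sqrt5-2<1/4$ for $\rho\ge\varphi$,
$$(\rho-1/2)^2=O(\log L/L).\tag{9}$$
Now apply (6), using $\gamma(\rho)\le1/4$. ∎

**Lemma 1.** For $t>0$,
$$\tfrac12\overline W(t)\le\psi(t)\le L\overline W(t),\qquad \tfrac12(1+ta)\overline W(t)\le h(t)\le(2L+ta)\overline W(t).$$

*Proof.* The first pair follows by treating $W\le1$ and $1<W\le k-1$ separately. For the second, put $\pi_i=w_i^t/W$. Then $h=\psi+\frac W{1+W}\,t\sum_i\pi_i\ell_i$. Here $\overline W/2\le W/(1+W)\le\overline W$, and
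$$ta\le t\sum_i\pi_i\ell_i=H(\pi)-\log W\le L+ta.\qquad∎$$

**Lemma 2.** Let
$$T=\frac{\overline W(\beta)\overline W(\alpha)}{\overline W(\alpha\beta)\overline W(1)},\qquad f=f(\alpha,\beta)=\max\{\kappa,0\}\Big(\frac1\beta-\frac1p\Big).$$
Either $T\le1$, or $\kappa>0$ and
$$T\le\overline W(\beta)\frac{w^{\alpha-q}}{W(p)}\le\overline W(\beta)W(p)^{-\kappa/p}\le\overline W(\beta)x^{-\kappa/\beta}k^f\le k^f.\tag{10}$$
Further, $f\le\gamma(\rho)$, with equality exactly at $\alpha=\alpha_*$.

*Proof.* Note that $\beta<p\le q<\alpha$, $\alpha-q=p-\kappa$, and $\kappa<\beta$. If $W(p)\ge1$, then $T=\overline W(\alpha)/\overline W(q)\le1$.

Suppose $W(p)<1$. The bounds $W(\alpha)\le w^{\alpha-q}W(q)$ and $w^p\le W(p)$ give the first two inequalities in (10). If $\kappa\le0$, these imply $T\le1$. If $\kappa>0$, the third inequality follows from the power mean inequality $(W(p)/k)^{1/p}\ge(x/k)^{1/\beta}$. The fourth follows from $\min\{1,x\}\le x^{\kappa/\beta}$.

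The function $f$ vanishes for $\alpha\ge1+1/\rho$. For smaller $\alpha$,
$$f=\begin{cases}1+2\rho-\alpha\rho-(1+\rho)/\alpha,&\alpha\le1+\rho,\\ \rho(1-\rho)-\rho^2(\alpha\beta-1),&\alpha\ge1+\rho.\end{cases}\tag{11}$$
The second expression is decreasing in $\alpha$. The first is strictly concave and peaks at $\sqrt{1+1/\rho}$, which is at most $1+\rho$ exactly when $\rho\ge\varphi$. ∎

**Lemma 3.** For all $\theta$, $\alpha>1$ and $\rho>0$,
$$Q\le16(1+1/\rho)^2L^2\max\{1,T\}\qquad\text{and}\qquad Q\le16(1+\rho)L^2k^\rho.$$

*Proof.* Put $\delta=1-\beta$, so that $1/\delta=1+1/\rho$. By (4), $\psi(t\beta)\le H_\beta(\tau(\theta,t))\le\psi(t\beta)/\delta$. Lemma 1 therefore gives
$$Q\le\frac{8L^2}{\delta}\cdot\frac{1+\alpha a}{1+a}\,T.$$
This proves the first bound when $\alpha\le2/\delta$.

Let $\alpha>2/\delta$. If $W(\alpha\beta)\ge1$, then $H_\beta(\theta')\ge\log2$, and $Q\le L/\log2$ because $h(\alpha)\le h(1)$. Otherwise $T\le w^{\alpha\delta}/w\le e^{-\alpha a\delta/2}$, so $(1+\alpha a)T\le2/\delta$. The first bound follows in both cases.

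For the second bound, (4) gives $H_\beta(\tau(\theta,s))=\rho^{-1}\int_\beta^1h(st)t^{-2}\,dt$. By Lemmas 1 and 2,
$$Q\le\sup_{\beta<t<1}\frac{h(t)h(\alpha)}{h(\alpha t)h(1)}\le\sup_{\beta<t<1}\frac{16L^2}{t}\,k^{f(\alpha,t)}.$$
Finally, $f(\alpha,t)\le1/t-1\le\rho$. ∎

**Lemma 4.** Let $k\to\infty$ along a sequence on which $\rho\to\rho_0\in(0,\infty)$ and $Q\ge k^{\gamma(\rho)}/L$. Then:

(i) $\alpha\to\alpha_*(\rho_0)$. If $\rho_0<\varphi$, then $\alpha=1+\rho+O(\log L/L)$.

(ii) $a=(1/\beta-1/p+o(1))L\asymp L$, and $W(p)\le k^{-\Omega(1)}$.

(iii) The set $F=\{i:\ell_i>a+L/2\}$ satisfies $\sum_Fw_i\ge(1-o(1))v'$.

(iv) $D\ge(1-o(1))(jw+\chi v')$ and $Q\le(1+o(1))\Phi$.

*Proof.* By Lemma 3, $T=\Omega(k^\gamma/L^3)$. So (10) applies, each of its inequalities is tight within a factor $O(L^3)$, and $f\ge\gamma-O(\log L/L)$.

Since $\alpha<1+1/\rho$ and $f$ has a unique maximizer, $\alpha\to\alpha_*(\rho_0)$. The second line of (11) gives
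$$\max\{\alpha\beta-1,0\}=O(\log L/L).\tag{12}$$
If $\rho_0<\varphi$, both one-sided slopes of $f$ at $1+\rho$ stay away from zero. This proves (i).

The numbers $\kappa$, $\beta-\kappa$, $\alpha-q$ and $p-\beta$ have positive limits. Tightness of the fourth, third and second inequalities in (10) gives, respectively,
$$x=k^{o(1)},\qquad W(p)=k^{1-p/\beta+o(1)},\qquad w^p=W(p)k^{o(1)}.$$
This proves (ii).

Next, $w^\beta=k^{-(p-\beta)/p+o(1)}$ and $p\le1$, so
$$\sum_{i\notin F}w_i^\beta\le e^{(p-\beta)(a+L/2)}W(p)=w^\beta k^{(p-\beta)/2+o(1)}\le k^{-(p-\beta)/2+o(1)}=o(x).$$
Thus the numbers $w_i^\beta$, $i\in F$, sum to $(1-o(1))x$ and tend to zero uniformly. Pad them with zeros to $k$ terms. Apply Jensen's inequality to $z^\alpha$, $z^{1+\rho}$ and $(1+\rho)z^{1+\rho}\log(1/z)$, each of which is convex near zero. Up to factors $1-o(1)$, we obtain
$$\sum_Fw_i^{\alpha\beta}\ge v,\qquad \sum_Fw_i\ge v',\qquad \sum_F\ell_iw_i\ge(1+\rho)Lv'.$$
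Since $J$ and $F$ are eventually disjoint, this proves (iii) and the bound on $D$. By (12), $\sum_Jw_i^{\alpha\beta}\ge(1-o(1))jw^{\alpha\beta}$, and so
$$W(\alpha\beta)\ge(1-o(1))(jw^{\alpha\beta}+v).\tag{13}$$

By (4), (ii), and $W(\alpha)\le w^{\alpha(1-\beta)}W(\alpha\beta)$,
$$Q\sim\frac{\alpha\log(1+x)\sum_i\ell_iw_i^\alpha}{W(\alpha\beta)\,aD}.\tag{14}$$
The denominator is at least $aW(p)W(q)$. As $\ell e^{-(\alpha-q)\ell}$ decreases for large $\ell$,
$$\sum_{i\notin J}\ell_iw_i^\alpha\le(a+\sqrt L)\,e^{-(\alpha-q)\sqrt L}\,w^{\alpha-q}W(q).$$
By (10) and the boundedness of $x^{-\kappa/\beta}\log(1+x)$, these indices contribute $O(k^\gamma e^{-(\alpha-q)\sqrt L})=o(Q)$ to (14). The remaining indices satisfy $\sum_J\ell_iw_i^\alpha\le(a+\sqrt L)jw^\alpha$. Together with (13), this gives $Q\le(1+o(1))\Phi$. ∎

**Proof of Theorem 2.** Here $\beta>1$. The quantity $(1-1/\beta)H_\beta(\theta)=-\log\|\theta\|_\beta$ increases to $H_\infty(\theta)$ as $\beta\to\infty$. Letting $\xi\to0$ for the lower bound, and comparing the maxima term by term for the upper bound, we get
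$$\frac{R_\infty(\theta')}{R_\infty(\theta)}\le N(\theta,\theta')\le\sup_{1<\beta<\infty}\frac{R_\beta(\theta')}{R_\beta(\theta)}.\tag{15}$$

*Construction.* Take $\alpha=2$ and
$$\theta=\Big(\frac{c_*}2,\frac{c_*}2,\frac{1-c_*}{k-2},\dots,\frac{1-c_*}{k-2}\Big).\tag{16}$$
Then $H(\theta)=(1-c_*)L+O(1)$. For large $k$, (3) gives $H_\infty(\theta)=\log(2/c_*)=(1-c_*)/c_*$. Under $\theta'$, the last $k-2$ letters have total mass $O(1/k)$, so $H(\theta')$ and $H_\infty(\theta')$ both tend to $\log2$. Hence $N_k\ge(c_*-o(1))L$.

*Upper bound.* Put $\sigma=1-1/\beta$, $r=-\log\|\theta\|_\beta$, $s=-\log\|\theta'\|_\beta$, and
$$P=\frac{R_\beta(\theta')}{R_\beta(\theta)}=\frac{H(\theta)}{r}\cdot\frac{s}{H(\theta')}.$$
It suffices to treat sequences with $P\ge L/4$. A tilt of order greater than $1$ majorizes the original vector, so $s\le r$. Also $H_\beta(\theta')\le H(\theta')$. Therefore $P\le H(\theta)/H(\theta')$ and $P\le H(\theta)/H_\beta(\theta)$, which gives
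$$H(\theta')\le4,\qquad H_\beta(\theta)\le4.$$

We first show that $a$ is bounded. Suppose $a\ge1$. We have $s\le\sigma H(\theta')$. Since $\psi(\alpha)=H_\infty(\theta')\le4$, Lemma 1 also gives
$$s\le\psi(\alpha)\le4\overline W(\alpha)\le8H(\theta')/a.$$
Let $b=\min\{\beta,1+1/a\}\le2$. All but one of the entries of $\theta$ are at most $e^{-a}$, so
$$r\ge-\log\|\theta\|_b\ge\frac12\Big(1-\sum_i\theta_i^b\Big)\ge\frac{\overline W(1)}4\big(1-e^{-(b-1)a}\big)\ge\frac{a\overline W(1)}8\min\{\sigma,1/a\}.$$
Combining these bounds with Lemma 1 gives $P\le64(2L+a)/a$. As $P\ge L/4$, we conclude that $a=O(1)$. Consequently $H_\beta(\theta)\ge\log(1+e^{-a})=\Omega(1)$, and $H(\theta)\ge PH_\beta(\theta)=\Omega(L)$.

Let $U$ be the set of letters with $\ell_i>\sqrt L$, and let $z$ and $z'$ be its masses under $\theta$ and $\theta'$. Outside $U$ we have $\log(1/\theta_i)\le4+\sqrt L$. Hence
$$H(\theta)\le zL+O(\sqrt L),\qquad z'\le H(\theta')/\sqrt L\to0.$$
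In particular, $z=\Omega(1)$.

For any $t>1$, the restriction of $\theta$ to $U$ has $t$-norm at most $e^{-(1-1/t)\sqrt L}$. If $1-1/t=L^{-1/4}$, it follows that $\|\theta\|_t\le1-z+o(1)$, and so $H_t(\theta)\to\infty$. Since $H_\beta(\theta)\le4$, eventually $\sigma>L^{-1/4}$. The restriction of $\theta$ to $U$ therefore has $\beta$-norm $o(1)$.

Conditioned on the complement of $U$, the vector $\theta'$ is a tilt of the conditioned $\theta$, so its $\beta$-norm is at least as large. The triangle inequality gives
$$e^{-r}\le\frac{1-z}{1-z'}\,e^{-s}+o(1).$$
Because $s\le r\le4$, this yields $z\le1-e^{s-r}+o(1)$, and in particular $r=\Omega(1)$. Thus
$$\frac PL\le\frac{s}{H(\theta')}\cdot\frac{1-e^{s-r}}{r}+o(1),$$
and Lemma 5 completes the proof. ∎

**Lemma 5.** If $\nu$ is a probability vector, $0<s\le H_\infty(\nu)$ and $r\ge s$, then
$$\frac{s}{H(\nu)}\cdot\frac{1-e^{s-r}}r\le c_*.$$

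*Proof.* Differentiating in $r$ shows that the maximum of the second factor is $1/Y(s)$, where $Y>1$ solves $Y-1-\log Y=s$. The function $Y$ is increasing, and $Y(\log2)=1/c_*$. Since $s\le H(\nu)$, this settles the case $s\ge\log2$.

Otherwise write $s=\log(1+e^{-d})$ with $d>0$. The vector $\nu$ is majorized by $(e^{-s},1-e^{-s},0,\dots,0)$, the extremal vector of [10]. Therefore
$$H(\nu)\ge s+d(1-e^{-s})\ge s(1+2d/3),$$
where we used $(1-e^{-s})/s\ge1/(2\log2)>2/3$.

It remains to show that $Y(s)(1+2d/3)$, which equals $1/c_*$ at $d=0$, increases with $d$. Since $(Y-1)^2\ge2s\ge2/(1+e^d)$, its logarithmic derivative is
$$\frac1{d+3/2}-\frac1{(1+e^d)(Y-1)}\ \ge\ \frac1{d+3/2}-\frac1{\sqrt{2+2e^d}}.$$
This is positive, because $2+2e^d-(d+3/2)^2\ge7/4-d+d^3/3>0$. ∎

**Proof of Theorem 3.** For large $k$, the information variable of the source (16) takes two values, the larger with probability $1-c_*>1/2$. So $S(\theta)<0$ and the SEC holds. This proves (d). The upper bound in (a) is part of Theorem 1. For the remaining claims we use Lemma 6 below, with its notation.

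*Upper bounds in (b) and (c).* We may assume $Q\ge k^\gamma/L$ in (b) and $Q\ge k^{1/4}/L$ in (c). Then Lemma 4 applies with $\rho_0<\varphi$, by (9) in the second case.

Indices with $\ell_i>a+2L$ contribute at most $(a+2L)^rw/k$ to $m_r$, so $m_r=O(L^rm_0)$ for $r\le3$. Since $m_0=W(1)\le k^{-\Omega(1)}$, the SEC and Lemma 6 force $\Delta=O(L^3m_0^2)$. On the other hand, the pairs in $J\times F$ give $\Delta=\Omega(L^4jwv')$. Hence
$$D\ge m_0=\Omega\Big(\max\big\{jw,\ v',\ \sqrt{Ljwv'}\big\}\Big).$$
Take a weighted geometric mean of the third term with the first if $\mu'\le1/2$, and with the second otherwise. This gives
$$D=\Omega\big(L^{\min\{\mu',1-\mu'\}}(jw)^{1-\mu'}(v')^{\mu'}\big).$$
Substituting in (5), we get $Q=O(k^\gamma L^{-\min\{\mu',1-\mu'\}})$. By Lemma 4(i), and (9) in case (c), $\mu'=\mu(\rho_0)+o(1/\log L)$. Since $\mu(1/2)=1/4$, both upper bounds follow.

*Lower bounds.* Suppose the $\ell_i$ take two values $\ell,\ell'\ge1$ with $\ell'=O(\ell)$. Let the corresponding total weights be $z\le1/2$ and $\delta z$, where $\delta\le1$. Lemma 6 gives
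$$V^2+2HV-HS\ge z^2\ell^3\big(1-O(\delta\ell)-O(z\ell)\big).\tag{17}$$
We apply this to the source (7). Let $b$ be a sufficiently large constant, depending on $\rho$.

First let $y\ge bL$, and consider $\tau(\theta,t)$ for any $t\ge1$. Take $z=w^t$ and $\ell=ta$, so that $\delta\le k(yk)^{-t}\le y^{-t}$. Uniformly in $t\geq 1$, we have $\delta\ell\le a/y=O(1/b)$ and $z\ell\le ae^{-a}\to0$. By (17), the SEC holds for $\theta$ and all its low-entropy tilts. This proves (a), where $y\ge L^2$. For $\rho<\varphi$, the choice $y=bL$ in (8) gives $Q\asymp k^\gamma L^{-\mu}$. At $\rho=1/2$ this proves (c), and the last sentence of the theorem follows as well.

Now let $\rho<\varphi$ and $y=1/(bL)$. Apply (17) to $\theta$ with $z=(k-2)u$, $\ell=\log(1/u)$ and $\delta\sim y$. The SEC holds again, and (8) gives $Q\asymp k^\gamma L^{-(1-\mu)}$. The better of the two choices of $y$ proves (b). ∎

**Lemma 6.** Let $m_r=\sum_i\ell_i^rw_i$. If $a\ge1$ and $m_0\le1$, then, with an absolute implied constant,
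$$V^2+2HV-HS=2(m_0+m_1)m_2-m_0m_3-\Delta+O(m_0m_1m_3),$$
where
$$\Delta=m_1m_3-m_2^2=\sum_{i<i'}w_iw_{i'}\ell_i\ell_{i'}(\ell_i-\ell_{i'})^2.$$

*Proof.* The information variable is $\log(1+m_0)$ plus a variable whose $r$-th moment is $m_r/(1+m_0)$ for $r\ge1$. Hölder's inequality gives $m_1^2\le m_0m_2$ and $m_1m_2\le m_0m_3$. Hence
$$H=(m_0+m_1)(1+O(m_0)),\qquad V=m_2(1+O(m_0)),\qquad S=m_3(1+O(m_0)).$$
Substitute these, and bound the errors using $m_0\le m_1\le m_2\le m_3$ and $m_2^2\le m_1m_3$. ∎

**Proof of Theorem 4.** For $u,\epsilon\in(0,1)$, let $\theta$ be the Markov source defined by
$$A=\begin{pmatrix}1&\epsilon&\epsilon\\ \epsilon&u&u\\ \epsilon&u&u\end{pmatrix}.$$
Let $1+d(t)$ be the Perron root of $(A_{ij}^t)$, and put $\psi=\log(1+d)$. By the Perron–Frobenius theorem, (4) holds for the entropy rates. Since all entries are at most $A_{11}=1$, the tilt of order $t$ has min-entropy rate $\psi(t)$.

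The eigenvalue equation is
$$d\,(d+1-2u^t)=2\epsilon^{2t},\qquad d>0.\tag{18}$$
Fix $u$ and $t$, and let $\epsilon\to0$. Equation (18) and its derivative in $t$ give three cases.

- If $2u^t>1$, then $\psi(t)\to\log(2u^t)>0$.
- If $2u^t<1$, then $d\asymp\epsilon^{2t}$ and $d'/d\sim2\log\epsilon$. So $\psi(t)\asymp\epsilon^{2t}$ and $h(t)\asymp\epsilon^{2t}\log(1/\epsilon)$.
- If $u=1/2$ and $t=1$, then $d=\sqrt2\,\epsilon$ and $d'=d\log\epsilon-\frac12\log2$. So $\psi(1)\asymp\epsilon$ and $h(1)\to\frac12\log2$.

For the moment price, let $\beta=1/(1+\rho)$ and fix $1<\alpha<1/(1-\beta)$, so that $\kappa>0$. Choose $u$ with $2u^\beta>1>2u^p$. Then $H_\beta(\theta)\asymp1$, $H_\beta(\theta')\asymp\epsilon^{2\alpha\beta}$ and $h(\alpha)/h(1)\asymp\epsilon^{2\alpha-2}$. Thus $Q\asymp\epsilon^{-2\kappa}\to\infty$.

For the success price, take $u=1/2$ and $\alpha=2$. Then $R_\infty(\theta)\asymp\epsilon$ and $R_\infty(\theta')\asymp1/\log(1/\epsilon)$, so the left side of (15) tends to infinity. ∎

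## References

[1] J. L. Massey, "Guessing and entropy," in *Proc. IEEE ISIT*, 1994, p. 204.

[2] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, pp. 99–105, 1996.

[3] M. M. Christiansen and K. R. Duffy, "Guesswork, large deviations, and Shannon entropy," *IEEE Trans. Inf. Theory*, vol. 59, no. 2, pp. 796–802, 2013.

[4] D. Malone and W. G. Sullivan, "Guesswork and entropy," *IEEE Trans. Inf. Theory*, vol. 50, no. 3, pp. 525–526, 2004.

[5] C. E. Pfister and W. G. Sullivan, "Rényi entropy, guesswork moments, and large deviations," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, pp. 2794–2800, 2004.

[6] A. Beirami, R. Calderbank, M. M. Christiansen, K. R. Duffy, and M. Médard, "A characterization of guesswork on swiftly tilting curves," *IEEE Trans. Inf. Theory*, vol. 65, no. 5, pp. 2850–2871, 2019.

[7] A. Girish, A. P. Motter, and E. Telatar, "Tail exponents of conditional guesswork via the method of types," arXiv:2608.17949, 2026.

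[8] A. Beirami, R. Calderbank, K. Duffy, and M. Médard, "Quantifying computational security subject to source constraints, guesswork and inscrutability," in *Proc. IEEE ISIT*, 2015.

[9] A. Rezaee, A. Beirami, A. Makhdoumi, M. Médard, and K. Duffy, "Guesswork subject to a total entropy budget," arXiv:1712.09082, 2017.

[10] M. Feder and N. Merhav, "Relations between entropy and error probability," *IEEE Trans. Inf. Theory*, vol. 40, no. 1, pp. 259–266, 1994.

[11] P. Harremoës, "Joint range of Rényi entropies," arXiv:0904.2477, 2009.

[12] Y. Sakai and K. Iwata, "Sharp bounds between two Rényi entropies of distinct positive orders," arXiv:1605.00019, 2016.

[13] B. Reznick, "Some inequalities for products of power sums," *Pacific J. Math.*, vol. 104, no. 2, pp. 443–463, 1983.
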